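\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}

\newcommand{\T}{\textup{T}}
\newcommand{\F}{\textup{F}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\ed}{edges}

\begin{document}

\title{Biased Erd\H{o}s--Selfridge Games on Nonmonotone CNFs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two players alternately assign variables of a CNF, choosing both the variables and the values. Player \T{} wants the CNF satisfied, and player \F{} wants it falsified. Rahman and Watson showed that with one variable per turn, \F{} can win on a $k$-uniform CNF with exponentially fewer than the $2^k$ clauses needed for unsatisfiability. We ask what happens when \T{} may assign up to $a$ variables per turn and \F{} up to $b$.

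We prove that \F{} keeps an exponential saving against every fixed bias. If $a/(b2^b)$ exceeds an absolute constant and $k$ is large, the least number of clauses with which he can win is $(2-2^{-\Theta(a/2^b)})^k$. If $a\le 1.99^b$ and $b$ divides $k$, it is $\Theta(a)^{k/b}$, as in Beck's theorem for monotone CNFs. For $b=1$ and any fixed $a$, player \F{} can even force the outcome into an exponentially small fraction of $\{0,1\}^n$, and the threshold bias for forcing it into a vanishing fraction has order $\log n$.
\end{abstract}

\section{Introduction}

Erd\H{o}s and Selfridge \cite{ES} proved that Maker, moving second, needs $2^k$ winning sets of size $k$ to win a Maker-Breaker game. Equivalently, suppose \T{} (Breaker) and \F{} (Maker) take turns assigning variables of a monotone CNF with $k$ literals per clause, with \T{} starting. Then \F{} cannot force the CNF to be false unless it has at least $2^k$ clauses. This theorem has been extended in two directions:
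\begin{itemize}
\item \emph{Bias.} In the biased games of Chv\'atal and Erd\H{o}s \cite{CE}, \T{} gets $a$ moves per turn and \F{} gets $b$. Beck \cite{Beck} proved that \F{} then needs $(1+a)^{k/b}$ clauses, which is tight when $b$ divides $k$.
\item \emph{Negation.} Rahman and Watson \cite{RW} allowed negative literals and let the players choose the values. This game had earlier been studied for its computational complexity \cite{AO,RW0}. They proved that \F{} needs $\Theta(\sqrt2^{\,k})$ clauses if he moves last. If \T{} moves last, they proved bounds of $\Omega(1.5^k)$ and $O(r^k)$, where $r$ is the golden ratio.
\end{itemize}
As far as we know, the two have not been combined. The combination raises a question that has no monotone counterpart. With negation, $2^k$ clauses suffice at every bias, because the CNF can be unsatisfiable. The constructions of \cite{RW} beat $2^k$ by pairing strategies, in which \F{} answers every move of \T, and a second move per turn lets \T{} take both variables of a pair. Beck's bound at $a=2$, $b=1$ is already $3^k$. So can \F{} save anything substantial over an unsatisfiable CNF once \T{} is faster than he is?

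He can, however fast she is. In the following statements, \T{} assigns between $1$ and $a$ variables per turn and \F{} assigns between $1$ and $b$.

\begin{theorem}[informal]
For all fixed $a,b$, player \F{} can win on a $k$-uniform CNF with exponentially fewer than $2^k$ clauses. If $a/(b2^b)$ exceeds an absolute constant and $k$ is large, then the least number of clauses he needs is $(2-2^{-\Theta(a/2^b)})^k$.
\end{theorem}

When \T{} is slower, negation changes Beck's answer by no more than a constant factor in the bias.

\begin{theorem}[informal]
If $a\le 1.99^b$ and $b$ divides $k$, then the least number of clauses \F{} needs is $\Theta(a)^{k/b}$.
\end{theorem}

The CNFs behind Theorem 1 have exponentially many variables, so that \F{} can always move to a part of the board that \T{} has barely touched. This turns out to be unnecessary for an exponential saving.

\begin{theorem}[informal]
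If $b=1$, then the least fraction of falsifying assignments in an $n$-variable CNF on which \F{} wins is between $\exp(-n/2^a)$ and $6\exp(-n/2^{O(a)})$.
\end{theorem}

Thus a player who makes one move in a million can steer the outcome into a fixed set that a random assignment hits with exponentially small probability. The upper bound in Theorem 3 has the most delicate proof. The variables are the vertices of a sparse random digraph, an assignment describes a walk, and \F{} keeps this walk from meeting itself for linearly many steps. For the lower bounds, the main idea is that \T{} rehearses \F's replies against random values before deciding how many variables to assign.

We leave open the constants in the exponents. For $b=1$, our bounds put the gap between $2$ and the base of the exponential between $4^{-a}$ and $2^{-a}$, up to factors polynomial in $a$. We also do not know whether the lower bounds that use rehearsals survive if \T{} must assign exactly $a$ variables per turn.

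\section{Results}

An instance of the \emph{$(a:b)$ game} is a pair $(\varphi,X)$, where $\varphi$ is a CNF whose variables belong to the finite set $X$, and $a,b$ are positive integers. The players alternate turns, starting with \T. In her turn, \T{} gives values of her choice to at least one and at most $a$ unassigned variables of her choice. In his turn, \F{} does the same with at least one and at most $b$. Once all of $X$ is assigned, \T{} wins if $\varphi$ is true and \F{} wins otherwise.

For $a=b=1$ this is the game of \cite{RW}. For monotone CNFs it is equivalent to the usual biased game, since extra moves never hurt there. In general they can hurt, and our rule ensures that a larger bias is never a handicap. A similar choice of rules arises in Avoider-Enforcer games \cite{HKSS}.

\begin{definition}
A CNF is \emph{$k$-uniform} if each clause consists of $k$ literals on distinct variables. Let $M_k(a:b)$ be the least number of clauses of a $k$-uniform CNF $\varphi$ such that \F{} wins the $(a:b)$ game on some instance $(\varphi,X)$. Let $D_n(a)$ be the least fraction of assignments falsifying $\varphi$, over instances $(\varphi,X)$ with $|X|=n$ on which \F{} wins the $(a:1)$ game.
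\end{definition}

Let $q_{a,b}$ be the probability that $a$ tosses of a fair coin contain no $b$ consecutive heads. In particular, $q_{a,1}=2^{-a}$.

\setcounter{theorem}{0}
\begin{theorem}[formal]\label{thm:fast}
Let $\delta=\min\{\frac12,(a+1)q_{a,b}\}$, $\eta=(1-2^{-b})^{2a+1}$, and $w=a^2+3a+(2a+1)b$. For all $k$,
\[2^k(1-\delta)^k~\le~M_k(a:b)~\le~2^k(1-\eta)^{\lfloor k/w\rfloor}.\]
\end{theorem}

\begin{theorem}[formal]\label{thm:slow}
For all $a,b,k$ we have $(1+a)^{k/(a+b)}\le M_k(a:b)\le(1+a)^{\lceil k/b\rceil}$. The lower bound is attained if $a=1$ and $b+1$ divides $k$. Moreover, for $0<\varepsilon<1$ and $c_\varepsilon=\varepsilon/(6\ln(4/\varepsilon))$,
\[M_k(a:b)~\ge~\min\bigl\{(2-\varepsilon)^k,\ (c_\varepsilon a)^{k/b}\bigr\}.\]
\end{theorem}

\begin{theorem}[formal]\label{thm:density}
For all $a,n$ we have $(1-2^{-a})^{\lfloor n/2\rfloor}\le D_n(a)\le 6\exp(-n/2^{24a+32})$.
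\end{theorem}

The informal Theorem 2 is the case $\varepsilon=0.01$. The other informal statements are covered by the next corollary, whose second part gives the exponent asymptotically for all biases.

\begin{corollary}
\leavevmode
\begin{itemize}
\item There is an absolute constant $C$ such that if $t=a/2^b\ge Cb$ and $k\ge w$, then
\[2^k(1-e^{-t/8})^k\le M_k(a:b)\le 2^k(1-e^{-7t})^k.\]
\item Let $\beta=\min\{1,\log_2(1+a)/b\}$ and $0<\varepsilon<1$. If $a+b$ is large enough in terms of $\varepsilon$, then $2^{(1-\varepsilon)\beta k}\le M_k(a:b)\le(1+a)2^{\beta k}$ for all $k$.
\item We have $D_n(a)\ge\exp(-n/2^a)$. As $n\to\infty$, we have $D_n(a)\to0$ if $a\le\frac1{25}\log_2n$, and $D_n(a)\to1$ if $a-\log_2n\to\infty$.
\end{itemize}
\end{corollary}

\begin{proof}
In a block of $2b$ tosses, a run of $b$ heads can start at the first toss or just after a tail in one of the first $b$ positions. These events are disjoint and have total probability $(b+2)2^{-b-1}$. Using $\lfloor a/2b\rfloor$ disjoint blocks gives $q_{a,b}\le3e^{-t/4}$. Since $1-x\ge e^{-2x}$ for $0\le x\le\frac12$, we also have $\eta\ge e^{-6t}$. For large $C$ we have $3(a+1)\le e^{t/8}$ and $2w\le e^t$. The first part now follows from $(1-\eta)^{\lfloor k/w\rfloor}\le(1-\eta)^{k/2w}\le(1-\eta/2w)^k$.

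In the second part, the upper bound follows from those of Theorems \ref{thm:fast} and \ref{thm:slow}. If $a\ge a_0(\varepsilon)$, the lower bound follows from $c_\varepsilon a\ge(1+a)^{1-\varepsilon}$ and $2-\varepsilon\ge2^{1-\varepsilon}$. Otherwise $b$ is large, so $b/(a+b)\ge1-\varepsilon$ and we use the bound $(1+a)^{k/(a+b)}$.

The third part follows from Theorem \ref{thm:density} and $1-2^{-a}\ge\exp(-2^{1-a})$.
\end{proof}

Without bias, the least fraction of falsifying assignments can be found exactly. It depends on who moves last, and the proof uses the device from \cite{RW} of setting aside a ``zugzwang'' pair.

\begin{proposition}\label{prop:exact}
$D_n(1)=(1/2)^{n/2}$ for even $n$, and $D_n(1)=(3/4)^{(n-1)/2}$ for odd $n$.
\end{proposition}

\begin{proof}
The upper bounds come from the pairing strategies in \cite{RW}. Split the variables into pairs, with one left over if $n$ is odd. For even $n$, \F{} can make the two variables in every pair equal. For odd $n$, he can put a $0$ in every pair. The lower bound for even $n$ is in Theorem \ref{thm:density}.

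For odd $n$, call $S\subseteq\{0,1\}^n$ \emph{winning} if \F{} can force the outcome into $S$, and let $s_n$ be the least size of a winning set. Since $s_1=2$, it suffices to show that $s_n\ge3s_{n-2}$. Let $S$ be winning, and let $\ell$ be a literal that is true on the fewest points of $S$. Suppose \F's winning reply to $\ell=1$ is $\ell'=1$. Write $S_{ij}$ for the part of $S$ where $\ell=i$ and $\ell'=j$. Then $|S_{11}|\ge s_{n-2}$. Comparing $\ell$ with $\overline{\ell'}$ gives $|S_{11}|+|S_{10}|\le|S_{00}|+|S_{10}|$, so $|S_{00}|\ge s_{n-2}$ too.

Finally, the projection of $S_{01}\cup S_{10}$ onto the other $n-2$ variables is winning. Otherwise \T{} could avoid $S$ as follows. She plays on those variables to avoid the projection, and when \F{} assigns $\ell$ or $\ell'$, she gives the other one the opposite value. Because $n-2$ is odd, she never has to touch the pair first. Hence $|S_{01}|+|S_{10}|\ge s_{n-2}$.
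\end{proof}

A clause of width $k$ is falsified by a $2^{-k}$ fraction of the assignments. So Proposition \ref{prop:exact} gives the lower bound $r^k$, whose order was conjectured in \cite{RW} for games where \T{} moves last, in the special case $|X|\le1.47k$.

\section{Upper bounds}

We now construct the instances on which \F{} wins.

\subsection{T is fast}

Against $a$ moves per turn, \F{} can win a small local game: among sufficiently many groups of $b$ variables, he can set one group to all zeros. This saves a small fraction of the clauses. Repeating the local game on disjoint variables does not work, since \T{} would spoil later copies while \F{} attends to the first. We therefore provide many candidates for the next copy and let some \emph{address} variables select one. Most address variables may go to \T, but each one that \F{} gets lets him discard half of her preparations.

\begin{lemma}\label{lem:address}
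$M_k(a:b)\le2^k(1-\eta)^{\lfloor k/w\rfloor}$.
\end{lemma}

\begin{proof}
Let $L=a^2+3a$, and let $\varphi_0$ consist of the empty clause. To build $\varphi_t$, take $2a+1$ groups of $b$ \emph{guard} variables and $L$ address variables, which makes $w$ variables in all. For each $z\in\{0,1\}^L$, take a copy $\varphi_{t-1}^z$ of $\varphi_{t-1}$ on its own fresh variables. An assignment $y$ to the guards is \emph{good} if some group is all zeros. Let $G_y$ be the clause on the guards falsified only by $y$, and let $H_z$ be the clause on the address variables falsified only by $z$. Define
\[\varphi_t=\bigwedge_{\text{good }y}~\bigwedge_{z}~\bigwedge_{C\in\varphi_{t-1}^z}(G_y\lor H_z\lor C).\]
This CNF is $tw$-uniform and has $(2^w(1-\eta))^t$ clauses. It is false exactly when the guard assignment is good and the copy selected by the address is false.

\begin{claim}\label{clm:address}
If it is \F's turn and at most $2a$ variables of $\varphi_t$ are assigned, then \F{} can force $\varphi_t$ to be false. This holds even if the board contains other variables.
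\end{claim}

Let $t=\lfloor k/w\rfloor$. Take $k-tw$ fresh variables, and replace each clause of $\varphi_t$ by all its $2^{k-tw}$ extensions to those variables. The result is an equivalent $k$-uniform CNF with the stated number of clauses. Since \T's first turn assigns at most $a$ variables, \F{} wins by Claim \ref{clm:address}.
\end{proof}

\begin{proof}[Proof of Claim \ref{clm:address}]
We use induction on $t$, the case $t=0$ being trivial. Some group of guards is untouched, and \F{} sets it to zeros. If $t=1$, he has won. Otherwise, call a copy $\varphi_{t-1}^z$ \emph{live} if $z$ agrees with the address variables assigned so far. The \emph{load} is the number of assigned variables in live copies. At \F's next turn, the load is at most $3a$, and at most $3a$ address variables are assigned.

As long as the address is incomplete, \F{} assigns one address variable per turn. Its two values split the live copies into two classes, and he keeps the class with the smaller load. He gets at least $a$ such turns, since $3a+(a-1)(a+1)<L$. Each of them, together with \T's next turn, changes the load from $\Lambda$ to at most $\Lambda/2+a$. After $j\ge a$ of them, the load is thus at most $2a+a/2^j<2a+1$. So at \F's first turn with a complete address, at most $2a$ variables of the selected copy are assigned. In particular, the game has not ended, and the induction hypothesis applies to that copy.
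\end{proof}

\subsection{T is slow}

The first construction below is the standard example for Beck's theorem. The second extends the construction in \cite{RW} for games where \F{} moves last.

\begin{lemma}
$M_k(a:b)\le(1+a)^{\lceil k/b\rceil}$. If $b+1$ divides $k$, then $M_k(1:b)\le2^{k/(b+1)}$.
\end{lemma}

\begin{proof}
Take a complete $(a+1)$-ary tree of depth $\lceil k/b\rceil$, with $b$ variables at each node other than the root. For each leaf, form a clause from $k$ of the variables on the path to that leaf. Starting at the root, \F{} repeatedly moves to a child whose subtree is untouched and sets that child's variables to $0$. Such a child exists because \T{} touches at most $a$ subtrees per turn.

For the second bound, split $k$ variables into blocks of size $b+1$. Use one clause for each assignment that is constant on every block, namely the clause falsified only by that assignment. Whenever \T{} assigns a variable, \F{} copies its value to the rest of the block.
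\end{proof}

\subsection{Few falsifying assignments}

With only $n$ variables, \F{} cannot afford to abandon everything that \T{} has touched. We replace the tree of addresses by a digraph in which each variable has two outgoing edges, one for each value. An assignment then determines a walk. A random walk typically repeats a vertex within $O(\sqrt n)$ steps, so it is enough for \F{} to prevent repetitions for $\Omega_a(n)$ steps.

He has to anticipate traps arbitrarily far ahead. To measure them, we minimize a submodular cost over small sets of vertices. This way of maintaining an invariant is modeled on the tree embedding method of Friedman and Pippenger \cite{FP}, and the cost resembles Hrushovski's predimension \cite{Hru}.

\begin{lemma}\label{lem:walk}
$D_n(a)\le6\exp(-n/2^{24a+32})$.
\end{lemma}

\begin{proof}
Set
\[N=n+1,\quad s=2a+1,\quad K=24(a+1)^2\,2^{10(a+1)},\quad k=\lfloor N/K\rfloor,\quad m=3(s+1)^2k.\]
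Then $2m\le N/32^{s+1}$ and $4K^2\le2^{24a+32}$. If $k=0$, the claimed bound exceeds $1$, so assume $k\ge1$.

\emph{The digraph.} Let $V$ be a set of $N$ variables, and fix $v_0\in V$. For each $v\in V$, choose successors $v^0,v^1\in V$, all independently and uniformly. For $U,W\subseteq V$, let $\ed(U,W)$ count the pairs $(u,i)\in U\times\{0,1\}$ with $u^i\in W$. A string $z_0\cdots z_{k-1}\in\{0,1\}^k$ defines a walk by $v_{j+1}=v_j^{z_j}$. Call the string \emph{simple} if $v_0,\ldots,v_k$ are distinct. With positive probability, both of the following hold:
\begin{itemize}
\item[(G1)] $\ed(W,W)\le(1+\frac1{s+1})|W|$ whenever $|W|\le2m$.
\item[(G2)] At most $3\cdot2^k\exp(-k(k+1)/2N)$ strings are simple.
\end{itemize}
Indeed, the probability that (G1) fails for some set of size $u$, where $1\le u\le2m$, is at most
\[\binom Nu4^u\Bigl(\frac uN\Bigr)^{(1+\frac1{s+1})u}~\le~\Bigl(4e\Bigl(\frac uN\Bigr)^{\frac1{s+1}}\Bigr)^u~\le~(e/8)^u,\]
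and these bounds sum to less than $0.52$. A given string is simple with probability $\prod_{j=1}^k(1-j/N)\le\exp(-k(k+1)/2N)$, so (G2) fails with probability at most $1/3$. Fix a digraph with both properties.

For each simple string $z$, let $\varphi$ contain the clause that is false exactly when variable $v_j$ has value $z_j$ for all $j<k$. Thus an assignment falsifies $\varphi$ if and only if the walk from $v_0$ that follows the assigned values has no repetition in its first $k$ steps. By (G2), the fraction of such assignments is at most $3\exp(-k(k+1)/2N)$. We will show that \F{} wins on $(\varphi,V)$ when he moves first.

\emph{Costs and margins.} A \emph{state} is a pair of sets $P\subseteq A\subseteq V$ with $|P|\le k$ and $|A|\le(a+1)k$. Here $A$ will be the set of assigned variables, and $P$ the set of vertices that the walk has already left. A set $W$ is \emph{admissible} if $P\subseteq W\subseteq V$ and $|W|\le2m$. Its \emph{cost} is
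\[\kappa(W)=s\,|W\setminus P|+|W\setminus A|-s\cdot\ed(W\setminus P,W).\]
Let $d$ be the least cost of an admissible set, and let $d(v)$ be the least cost of an admissible set containing $v$. The \emph{margin} of $v$ is the nonnegative integer $\Delta(v)=d(v)-d$. Every vertex of $P$ has margin $0$.

\begin{claim}\label{clm:margin}
Margins have the following properties.
\begin{itemize}
\item[(i)] If $P=A=\emptyset$, then $\Delta(v_0)\ge1$.
\item[(ii)] Adding one vertex to $A$ lowers each margin by at most $1$.
\item[(iii)] Suppose $\Delta(v)\ge1$ and $(P\cup\{v\},A\cup\{v\})$ is a state, with margins $\Delta'$. If $v\in A$, then $\Delta'(v^i)\ge\Delta(v)$ for both values of $i$. If $v\notin A$, then $\Delta'(v^0)+\Delta'(v^1)\ge\Delta(v)+s-1$.
\end{itemize}
\end{claim}

\emph{The strategy.} \F{} keeps track of a \emph{head}, initially $v_0$, whose margin is at least $1$ at the start of each of his turns. This holds at first by (i). While the head $v$ is already assigned, say with value $i$, he adds $v$ to $P$ and makes $v^i$ the head. By (iii), the head's margin does not decrease. On reaching an unassigned head $v$, he chooses $i$ to maximize $\Delta'(v^i)$, assigns $v=i$, adds $v$ to $P$, and makes $v^i$ the head. By (iii), the new head has margin at least $\lceil s/2\rceil=a+1$. By (ii), its margin is still at least $1$ after \T's turn.

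He stops this procedure as soon as $|P|=k$. Until then, each of his turns enlarges $P$, so each player has had at most $k$ turns and $|A|\le(a+1)k<N$. Hence all the pairs $(P,A)$ above are states, and the game does not end prematurely. The head always has positive margin, so it never belongs to $P$. When $|P|=k$, the walk has therefore made $k$ steps without repetition, and $\varphi$ is false.

Finally, substitute \F's first move into $\varphi$. This gives an instance on $n$ variables that \F{} wins with \T{} starting, and the fraction of falsifying assignments at most doubles. Since $k(k+1)\ge N^2/2K^2$, that fraction is at most $6\exp(-N/4K^2)$. The lemma now follows once Claim \ref{clm:margin} is proved.
\end{proof}

\begin{proof}[Proof of Claim \ref{clm:margin}]
By (G1), every admissible set satisfies
\begin{equation}\label{eq:cost}
\kappa(W)~\ge~(s+1)|W|-s|P|-|A|-s\Bigl(1+\frac1{s+1}\Bigr)|W|~=~\frac{|W|}{s+1}-s|P|-|A|.
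\end{equation}
If $P=A=\emptyset$, then the empty set has cost $0$ and all other admissible sets have positive cost. This proves (i). Adding a vertex to $A$ lowers each cost by $0$ or $1$, which proves (ii).

For (iii), we first record two facts that hold in every state. First, $\kappa$ is submodular on the supersets of $P$. This is because its first two terms are modular, and each edge from a vertex $u\notin P$ contributes $-s$ times the supermodular indicator of $\{u,u^i\}\subseteq W$. Second, any set attaining $d$ or $d(v)$ has size less than $m$. Indeed, its cost is at most $\kappa(P\cup\{v\})\le s+1$, so by \eqref{eq:cost} its size is at most $(s+1)(2sk+s+1)<m$.

Now use primes for the new state. We have $v\notin P$ because $\Delta(v)\ge1$. Let $W$ attain $d$. Then $v\notin W$, again because $\Delta(v)\ge1$. The set $W\cup\{v\}$ is admissible in the new state, and $\kappa'(W\cup\{v\})\le\kappa(W)$, since the first two terms of the cost are unchanged and the edge count does not decrease. Hence
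\begin{equation}\label{eq:d}
d'\le d.
\end{equation}
Let $f=0$ if $v\in A$, and $f=1$ otherwise. For every $W\supseteq P\cup\{v\}$ we have
\begin{equation}\label{eq:step}
\kappa(W)=\kappa'(W)+s+f-s\cdot\ed(\{v\},W).
\end{equation}
Let $W_i$ attain $d'(v^i)$, for $i=0,1$. Both sets contain $P\cup\{v\}$.

If $v\in A$, then \eqref{eq:step} gives $d(v)\le\kappa(W_i)\le\kappa'(W_i)=d'(v^i)$. Together with \eqref{eq:d}, this yields $\Delta(v)\le\Delta'(v^i)$.

If $v\notin A$, note that $W_0\cup W_1$ and $W_0\cap W_1$ are admissible in both states, and that the union contains both successors of $v$. By \eqref{eq:step} and submodularity,
\[d(v)~\le~\kappa(W_0\cup W_1)~=~\kappa'(W_0\cup W_1)+1-s~\le~d'(v^0)+d'(v^1)-d'+1-s.\]
Subtracting $d$ and using \eqref{eq:d} gives $\Delta(v)\le\Delta'(v^0)+\Delta'(v^1)+1-s$.
\end{proof}

\section{Lower bounds}

\subsection{Notation}

For a partial assignment $\rho$, let $|\rho|$ be the number of variables it assigns. The residual CNF $\psi[\rho]$ is obtained from $\psi$ by deleting satisfied clauses and false literals, keeping repeated clauses with their multiplicities.

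Following \cite{ES,RW}, we fix $\lambda\in(1,2]$ and give a clause $C$ the potential $p(C)=\lambda^{-|C|}$. The potential of a CNF is the sum over its clauses. Given $\psi$ and a set of variables $Y$, let $u(Y)$ be the total potential of the clauses of $\psi$ that mention a variable of $Y$. We will use two facts:
\begin{itemize}
\item[(P1)] Giving a variable a uniformly random value multiplies the expected potential of each clause mentioning it by $\lambda/2\le1$, and leaves other clauses unchanged. Here a deleted clause has potential $0$.
\item[(P2)] If $\rho$ assigns the set $Y$, then $p(\psi[\rho])\ge p(\psi)-u(Y)$. Also, $u$ is subadditive.
\end{itemize}

Suppose \T{} is to move and the residual CNF is $\psi$. A legal move $\sigma$ is \emph{safe} if $p(\psi[\sigma\cup\tau])\le p(\psi)$ for every assignment $\tau$ of at most $b$ further variables, including the empty one. If a safe move always exists, then $M_k(a:b)\ge\lambda^k$. Indeed, a $k$-uniform CNF with fewer clauses has potential less than $1$, safe moves preserve this through the end of the game, and a falsified clause would have potential $1$.

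If there is no safe move, we choose for each legal $\sigma$ a \emph{refutation} $\tau(\sigma)$, meaning an assignment of at most $b$ further variables with $p(\psi[\sigma\cup\tau(\sigma)])>p(\psi)$.

\subsection{T is fast}

If a prospective move has a refutation, \T{} can consider assigning the refutation's variables herself, and then ask how \F{} would refute this longer move. We do this with random values. Random values do not increase the expected potential, and yet they are very likely to carry out one of \F's refutations before \T{} runs out of moves. This will be a contradiction.

Suppose each legal move $\sigma$ has a designated reply $\tau(\sigma)$ of size at most $b$. The \emph{rehearsal} from an unassigned variable $x$ builds a random partial assignment $\rho$. It first gives $x$ a uniformly random value, and then makes a sequence of attempts:
\begin{itemize}
\item An attempt begins by letting $\sigma$ be the current $\rho$. It then extends $\rho$ by giving the variables of $\tau(\sigma)$ uniformly random values, one at a time.
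\item At the first value that disagrees with $\tau(\sigma)$, the attempt ends and the next one begins.
\item If all values agree, the rehearsal stops and \emph{succeeds}, with $\rho=\sigma\cup\tau(\sigma)$. This includes the case that $\tau(\sigma)$ is empty.
\item As soon as $|\rho|=a+1$ without success, the rehearsal stops and \emph{fails}.
\end{itemize}
Every attempt begins with $1\le|\sigma|\le a$, so $\sigma$ is a legal move. View the values after the first as $a$ fair coin tosses made in advance, with heads meaning agreement. Attempts begin only at the start or just after a tail, so $b$ consecutive heads guarantee success. Thus the rehearsal fails with probability at most $q_{a,b}$.

\begin{lemma}
$M_k(a:b)\ge2^k(1-\delta)^k$.
\end{lemma}

\begin{proof}
If $\delta=\frac12$, the bound is trivial. Otherwise $\delta=(a+1)q_{a,b}$, and we take $\lambda=2(1-\delta)$. Suppose \T{} has no safe move in $\psi$. Choose an unassigned variable $x$ maximizing $u(\{x\})$, and call the maximum $U$. Run the rehearsal from $x$, with refutations as the replies.

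By (P1), the first value lowers the expected potential by $\delta U$, and no later value increases it. Hence
\[\E\,p(\psi[\rho])\le p(\psi)-\delta U.\]
On success, which has positive probability, $p(\psi[\rho])>p(\psi)$. On failure, (P2) gives $p(\psi[\rho])\ge p(\psi)-(a+1)U$. Therefore
\[\E\,p(\psi[\rho])>p(\psi)-q_{a,b}(a+1)U=p(\psi)-\delta U,\]
a contradiction. So a safe move always exists.
\end{proof}

\subsection{T is slow}

We begin with a greedy strategy that combines those of \cite{Beck} and \cite{RW}.

\begin{lemma}
$M_k(a:b)\ge(1+a)^{k/(a+b)}$.
\end{lemma}

\begin{proof}
Take $\lambda=(1+a)^{1/(a+b)}$. \T{} makes literals $\ell_1,\ldots,\ell_a$ true, stopping early only if the variables run out. She chooses $\ell_i$ among the literals of still unassigned variables to maximize $R_i$, the total potential in $\psi$ of the clauses that contain $\ell_i$ but none of $\ell_1,\ldots,\ell_{i-1}$. Her move deletes clauses of total potential $R=\sum_iR_i$.

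Consider any reply $\tau$. Call a clause of $\psi$ a \emph{survivor} if neither move satisfies it, and let $j(C)\le a+b$ be the number of literals that survivor $C$ loses. By the greedy choice, the survivors containing $\overline{\ell_i}$ have total potential at most $R_i$. Likewise, the survivors containing any given literal falsified by $\tau$ have total potential at most $\min_iR_i\le R/a$. (If \T{} stopped early, then $\tau$ is empty.) So $\sum_Cj(C)p(C)\le R(a+b)/a$, where the sum is over survivors. Convexity gives $\lambda^j-1\le ja/(a+b)$ for $0\le j\le a+b$. Thus the survivors gain at most $R$ in total, and the move is safe.
\end{proof}

That bound deteriorates once $a$ is much larger than $b$. For the remaining range we modify the rehearsal, so that an unsuccessful attempt uses only one variable and the attempts are preceded by a larger initial gain.

\begin{lemma}
$M_k(a:b)\ge\min\{(2-\varepsilon)^k,(c_\varepsilon a)^{k/b}\}$ for $0<\varepsilon<1$.
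\end{lemma}

\begin{proof}
Let $\lambda=\min\{2-\varepsilon,(c_\varepsilon a)^{1/b}\}$. We may assume $\lambda>1$, which implies $a\ge2$. Put $\gamma=\varepsilon/2$ and $\theta=\gamma/\lambda^b$, and note that $\lambda/2\le1-\gamma$.

Suppose \T{} has no safe move in $\psi$. Among nonempty sets of at most $\lceil a/2\rceil$ unassigned variables, choose $Y$ to maximize $u(Y)$, and call the maximum $U$. Let $\rho$ start as a uniformly random assignment to $Y$. By (P1), this lowers the expected potential by at least $\gamma U$. Now make up to $\lfloor a/2\rfloor$ attempts, each with $\sigma$ equal to the current $\rho$:
\begin{itemize}
\item If $\tau(\sigma)$ is empty, stop and succeed.
\item Otherwise, with probability $\theta$, add all of $\tau(\sigma)$ to $\rho$, stop, and succeed. With probability $1-\theta$, pick a uniformly random variable of $\tau(\sigma)$ and give it a uniformly random value.
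\end{itemize}
Every such $\sigma$ is a legal move. The process fails if no attempt succeeds.

\begin{claim}\label{clm:attempt}
No attempt increases the expected potential.
\end{claim}

By Claim \ref{clm:attempt}, $\E\,p(\psi[\rho])\le p(\psi)-\gamma U$ for the final $\rho$. Since $\lfloor a/2\rfloor\ge a/3$ and $\lambda^b\le c_\varepsilon a$, the probability of failure is at most
\[\exp(-\theta a/3)\le\exp(-\gamma/3c_\varepsilon)=\gamma/2.\]
On failure, $\rho$ assigns at most $a$ variables, so $p(\psi[\rho])\ge p(\psi)-2U$ by (P2). On success, $p(\psi[\rho])>p(\psi)$. Hence $\E\,p(\psi[\rho])>p(\psi)-\gamma U$, a contradiction.
\end{proof}

\begin{proof}[Proof of Claim \ref{clm:attempt}]
Suppose $\tau(\sigma)$ assigns $h$ variables, where $1\le h\le b$. Consider a clause of $\psi[\sigma]$ that mentions $j$ of them. Adding $\tau(\sigma)$ multiplies its potential by at most $\lambda^j$, which is at most $1+\frac jh(\lambda^b-1)$ by convexity. By (P1), the other option multiplies its expected potential by at most $1-\frac jh\gamma$. The overall factor is therefore at most
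\[1+\tfrac jh\bigl(\theta(\lambda^b-1)-(1-\theta)\gamma\bigr)~=~1-\tfrac jh\,\theta(1-\gamma)~\le~1.\qedhere\]
\end{proof}

\subsection{Few falsifying assignments}

\begin{lemma}
$D_n(a)\ge(1-2^{-a})^{\lfloor n/2\rfloor}$.
\end{lemma}

\begin{proof}
We use induction on $n$. If $n\le1$, then \T{} determines the whole assignment, so \F{} wins only if every assignment is falsifying.

Let $n\ge2$, and fix a winning strategy for \F{} on $(\varphi,X)$. Run the rehearsal from any variable, taking $\tau(\sigma)$ to be \F's reply to the opening move $\sigma$, or the empty assignment if $\sigma$ assigns all of $X$. Then complete $\rho$ with uniformly random values. Each variable receives a fresh uniform bit, so the resulting assignment is uniform on $\{0,1\}^X$.

The rehearsal succeeds with probability at least $1-q_{a,1}=1-2^{-a}$. In that case $|\rho|\ge2$, and \F{} wins on the residual instance with \T{} to move. By induction, the completion then falsifies $\varphi$ with probability at least $(1-2^{-a})^{\lfloor n/2\rfloor-1}$. Multiplying the two bounds proves the lemma.
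\end{proof}

\begin{thebibliography}{HKSS10}

\bibitem[AO12]{AO}
Lauri Ahlroth and Pekka Orponen.
Unordered constraint satisfaction games.
In \emph{Mathematical Foundations of Computer Science (MFCS)}, pages 64--75, 2012.

\bibitem[Bec82]{Beck}
J\'ozsef Beck.
Remarks on positional games. I.
\emph{Acta Mathematica Academiae Scientiarum Hungaricae}, 40:65--71, 1982.

\bibitem[CE78]{CE}
V\'aclav Chv\'atal and Paul Erd\H{o}s.
Biased positional games.
\emph{Annals of Discrete Mathematics}, 2:221--229, 1978.

\bibitem[ES73]{ES}
Paul Erd\H{o}s and John Selfridge.
On a combinatorial game.
\emph{Journal of Combinatorial Theory, Series A}, 14:298--301, 1973.

\bibitem[FP87]{FP}
Joel Friedman and Nicholas Pippenger.
Expanding graphs contain all small trees.
\emph{Combinatorica}, 7:71--76, 1987.

\bibitem[HKSS10]{HKSS}
Dan Hefetz, Michael Krivelevich, Milo\v{s} Stojakovi\'c, and Tibor Szab\'o.
Avoider-Enforcer: The rules of the game.
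\emph{Journal of Combinatorial Theory, Series A}, 117:152--163, 2010.

\bibitem[Hru93]{Hru}
Ehud Hrushovski.
A new strongly minimal set.
\emph{Annals of Pure and Applied Logic}, 62:147--166, 1993.

\bibitem[RW20]{RW0}
Md Lutfar Rahman and Thomas Watson.
Complexity of unordered CNF games.
\emph{ACM Transactions on Computation Theory}, 12(3), 2020.

\bibitem[RW22]{RW}
Md Lutfar Rahman and Thomas Watson.
Erd\H{o}s--Selfridge theorem for nonmonotone CNFs.
In \emph{18th Scandinavian Symposium and Workshops on Algorithm Theory (SWAT)}, LIPIcs 227, pages 31:1--31:11, 2022. arXiv:2201.00968.

\end{thebibliography}

\end{document}
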